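# Fixed Points of Nonexpansive Mappings on Complete Finite-Dimensional CAT(1) Spaces of Diameter Less Than π and on Convex Subsets of Spherical Buildings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every commuting family of nonexpansive self-mappings of a complete finite-dimensional CAT(1) space of diameter less than $\pi$ has a common fixed point. No compactness is assumed, and the bound $\pi$ is optimal. If only the radius is less than $\pi$, then every nonexpansive self-mapping and every group of isometries has a relatively compact orbit. We deduce that a nonempty closed convex subset of a spherical building has the fixed point property if and only if it is not itself a building. In that case, each of its solvable groups of isometries fixes a point. Applications to minimization and common fixed point problems in finite-dimensional CAT($\kappa$) spaces are given.

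**Keywords.** Fixed point problem; Minimization problem; CAT(1) space; Geometric dimension; Spherical building

**MSC.** 47H09; 47H10; 53C23; 51E24

## 1. Introduction

Let $(X,d)$ be a metric space. A mapping $T:X\to X$ is *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ for all $x,y\in X$, and its fixed point set is denoted by $F(T)$. The space has the *fixed point property* if $F(T)\ne\emptyset$ for every such $T$. Its *radius* is $\operatorname{rad}X=\inf_{x\in X}\sup_{y\in X}d(x,y)$.

In 2003, Kirk [11] began the fixed point theory of CAT($\kappa$) spaces. In 2009, Espínola and Fernández-León [6] proved the fixed point property for complete CAT(1) spaces of radius less than $\pi/2$. In 2017, Kimura and Kohsaka [10] studied the proximal point algorithm in *admissible* CAT(1) spaces, where all distances are less than $\pi/2$. In 2020, Wairojjana and Saipara [19] combined this algorithm with the Ishikawa iteration to approximate a point of

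$$\Omega=F(T_1)\cap F(T_2)\cap\operatorname{argmin}_X g. \tag{1.1}$$

They assume that $X$ is admissible and that $\Omega\neq\emptyset$. Work on wider classes of mappings, such as [15, 20], is also tied to the bound $\pi/2$. Beyond this bound, balls need not be convex and asymptotic centers need not be unique. In infinite dimension, the fixed point property already fails at diameter $\pi/2$.

On the other hand, many CAT(1) spaces are finite-dimensional without being locally compact, for example the spherical buildings of algebraic groups over infinite fields. Three results are known for complete finite-dimensional CAT(1) spaces at the value $\pi/2$. Fujiwara, Nagano and Shioya [7] showed that diameter at most $\pi/2$ forces radius less than $\pi/2$. Balser and Lytchak [1] showed that radius at most $\pi/2$ gives a point fixed by all isometries. Caprace and Lytchak [4, Proposition 5.3] proved an intersection theorem for nested convex sets of radius at most $\pi/2$.

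Balser and Lytchak [1] also asked whether a group of isometries of a spherical building must fix a point in every invariant convex subset that is not a building; see also [14]. This is a metric form of Tits' center conjecture, and they proved it for subsets of dimension at most two. The original conjecture, for convex subcomplexes of thick buildings, was proved in [16–18].

Motivated by (1.1) and by these results, we ask when solutions exist beyond $\pi/2$. We prove the following.

- A complete finite-dimensional CAT(1) space of **diameter less than $\pi$** has the fixed point property, also for commuting families (Theorem 3.5).
- On a complete finite-dimensional CAT(1) space of **radius less than $\pi$**, every nonexpansive self-mapping and every group of isometries has a relatively compact orbit (Theorem 3.6).
- A nonempty closed convex subset of a spherical building has the fixed point property **if and only if it is not a building** (Theorem 3.8).

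For closed convex subsets of any dimension, this answers the question of [1] for solvable groups. It also answers it up to finite index for all groups of type-preserving automorphisms (Corollary 4.3).

The proofs replace asymptotic centers by geodesic simplices. In finite dimension, the facets of a simplex with enough vertices have a common point. Along a suitable ultrafilter, this point becomes independent of each vertex in turn, and so it converges strongly. The first step extends the Sperner-type lemma [7, Lemma 4.2] by the classical Mayer–Vietoris proof of the topological Helly theorem. The second is in the spirit of the canonical Ramsey theorem [5] and of the ultrafilter proof of the Milliken–Taylor theorem [8].

## 2. Preliminaries

We refer to [3] for CAT(1) spaces. All spaces are nonempty. Replacing $d$ by $\min\{d,\pi\}$, we assume that distances are at most $\pi$. If $d(x,y)<\pi$, then $(1-t)x\oplus ty$ is the point of the unique geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$.

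A subset is *convex* if it contains $[x,y]$ whenever it contains $x,y$ and $d(x,y)<\pi$. Balls of radius less than $\pi/2$ are convex. The radius of a subset always means its radius as a metric space. A CAT(1) space of radius less than $\pi$ is contractible along geodesics. A nonempty space is *acyclic* if its reduced integral singular homology vanishes.

Let $X$ be a complete CAT(1) space. Its Euclidean cone is a complete CAT(0) space [3, I.5.9, II.3.14]. We use two consequences. First, the CAT(0) inequality in the cone gives

$$\sin D\,\cos d(z,(1-t)x\oplus ty)\ge \sin((1-t)D)\cos d(z,x)+\sin(tD)\cos d(z,y) \tag{2.1}$$

for all $z\in X$, where $D=d(x,y)<\pi$. Second, every nonempty closed convex set $Y$ is a retract of $\{x:d(x,Y)<1\}$. Indeed, one projects onto the cone over $Y$ and normalizes the resulting nonzero vector.

**Lemma 2.1.** *For $r<\pi$ and $\varepsilon>0$, there is $\delta>0$ with the following property. If $D=d(x,y)\le r$, $t\in[0,1]$, $d(x,z)\le tD+\delta$ and $d(z,y)\le(1-t)D+\delta$, then $d(z,(1-t)x\oplus ty)\le\varepsilon$.*

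*Proof.* Otherwise, take counterexamples with $\delta\to0$ along which $D$ and $t$ converge. The limit of $D$ cannot be zero. By the triangle inequality, $d(x,z)-tD\to0$ and $d(z,y)-(1-t)D\to0$. Then (2.1) gives $\cos d(z,(1-t)x\oplus ty)\to1$, a contradiction. □

Hence $(x,y,t)\mapsto(1-t)x\oplus ty$ is uniformly continuous for $d(x,y)\le r$. Moreover, a nonexpansive mapping that moves such $x$ and $y$ by at most $\delta$ moves each point of $[x,y]$ by at most $\varepsilon$. In particular, $F(T)$ is closed and convex.

The *dimension* $\dim X$ is the supremum of the covering dimensions of the compact subsets of $X$.

**Lemma 2.2** ([12]; see [4, Section 2.1])**.** *If $\dim X\le n$, then $H_k(U,V)=0$ for all open sets $V\subset U\subset X$ and all $k>n$.*

Next, we define geodesic simplices. Let $Q$ be a finite polyhedron, and let $h:Q\to X$ be continuous with values within distance $r<\pi$ of a point $c$. We denote by $c*h$ the map on the cone over $Q$ that sends the segment from the apex to $q$ onto $[c,h(q)]$ at constant speed. If $Q=\emptyset$, then $c*h$ is the point $c$.

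Let $\Delta_m$ be the simplex with vertices $1,\dots,m$. For a finite polyhedron $P$ and a continuous map $h:P\to X$, iteration gives a map on the join,

$$c_1*(c_2*\cdots(c_m*h)):\Delta_m*P\to X,$$

provided that each cone is defined. Restricting to the face opposite to the vertex $j$ amounts to omitting $c_j$. By Lemma 2.1, for fixed $r,m,h$ these maps form an equicontinuous family. They also depend uniformly continuously on $h$ in the uniform distance.

Given an ultrafilter $\mathcal U$ on a set $I$, "almost all" means all elements of some member of $\mathcal U$. The power $\mathcal U^m$ on $I^m$ is defined by

$$\lim_{a\to\mathcal U^m}\varphi(a)=\lim_{a_1\to\mathcal U}\cdots\lim_{a_m\to\mathcal U}\varphi(a_1,\dots,a_m)$$

for bounded real functions $\varphi$. We write $a\setminus j$ for the tuple $a$ with its $j$th entry deleted. Ultrafilters $\mathcal U_m$ on $I^m$, $m\geq1$, are *coherent* if every map $a\mapsto a\setminus j$ sends $\mathcal U_{m+1}$ to $\mathcal U_m$. The powers $\mathcal U^m$ are coherent.

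**Lemma 2.3** ([8, Chapters 2 and 4, in particular Theorem 4.39])**.** *Every semigroup $S$ carries an ultrafilter $\mathcal U$, called a minimal idempotent, such that:*

1. *$\lim_{s\to\mathcal U}\lim_{t\to\mathcal U}\varphi(st)=\lim_{s\to\mathcal U}\varphi(s)$ for every bounded real function $\varphi$;*
2. *for each $A\in\mathcal U$ there is a finite set $E\subset S$ such that, for each $s\in S$, some $e\in E$ satisfies $\{t:est\in A\}\in\mathcal U$.*

Spherical buildings are understood as in [13, Section 3]. They are complete CAT(1) spaces of finite covering dimension. In a building of dimension $m$, any two points lie in an apartment, which is isometric to $\mathbb S^m$ and is a nonexpansive retract. Thus a building has radius $\pi$ and is not acyclic. An interior point of a chamber has a neighborhood contained in an apartment. An ultrapower of a spherical building is again a spherical building; see [1, Section 5].

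**Lemma 2.4** ([1, Lemma 2.1])**.** *A nonempty closed convex subset of a spherical building either is a spherical building or has radius less than $\pi$.*

**Lemma 2.5** (Smith; [2, Chapter III, Section 7])**.** *Let a group of prime order $\ell$ act on a contractible metric space of finite covering dimension. Then the fixed point set is nonempty and has the Čech cohomology of a point with coefficients in $\mathbb Z/\ell$.*

## 3. Main Results

Up to and including Theorem 3.6, $X$ is a complete CAT(1) space with $\dim X\le n<\infty$, and $P$ is a finite polyhedron, possibly empty. We denote by $Q_j\subset\Delta_N*P$ the join of $P$ with the facet opposite to the vertex $j$. We identify $Q_j$ with $\Delta_{N-1}*P$, keeping the order of the vertices.

**Lemma 3.1.** *Let $N\ge n+2$ and let $f:\Delta_N*P\to X$ be continuous. Then*

$$Z(f)=f(Q_1)\cap\dots\cap f(Q_N)$$

*is nonempty. For every open set $O\supset Z(f)$, the map $f|_P:P\to O$ is zero on reduced homology.*

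*Proof.* We use augmented chain complexes, so that $\tilde H_{-1}(\emptyset)=\mathbb Z$. Let $U_j$ be the open $\varepsilon$-neighborhood of $f(Q_j)$. For $1\le m\le N$, put

$$E_m=Q_1\cap\dots\cap Q_{m-1}\cap(Q_m\cup\dots\cup Q_N).$$

Define $V_m$ from the sets $U_j$ in the same way. Then $f(E_m)\subset V_m$, $E_N=P$ and $V_N=\bigcap_jU_j$.

For $m<N$, the polyhedron $E_m$ is the union of

$$Q_1\cap\dots\cap Q_m\quad\text{and}\quad Q_1\cap\dots\cap Q_{m-1}\cap(Q_{m+1}\cup\dots\cup Q_N).$$

These are cones with apexes $N$ and $m$, respectively, and their intersection is $E_{m+1}$. So the Mayer–Vietoris map $\tilde H_l(E_m)\to\tilde H_{l-1}(E_{m+1})$ is an isomorphism. The set $V_m$ has the corresponding open decomposition. By naturality, $f_*:\tilde H_k(P)\to\tilde H_k(V_N)$ is zero as soon as

$$f_*:\tilde H_l(E_1)\to\tilde H_l(V_1),\qquad l=k+N-1, \tag{3.1}$$

is zero.

For $k\ge-1$ we have $l\ge n$, so $\tilde H_l(V_1)\to\tilde H_l(X)$ is injective by Lemma 2.2. Since $f$ is defined on the contractible space $\Delta_N*P$, the map (3.1) is zero.

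If $P=\emptyset$, the case $k=-1$ shows that $V_N\neq\emptyset$. If $P\neq\emptyset$, this is clear. As the sets $f(Q_j)$ are compact, letting $\varepsilon\to0$ gives $Z(f)\ne\emptyset$. Compactness also gives $V_N\subset O$ for small $\varepsilon$, which proves the second assertion. □

The next lemma is our substitute for compactness. From now on, $N=n+2$ unless stated otherwise.

**Lemma 3.2.** *Let $\mathcal U_m$ be coherent ultrafilters on the sets $I^m$. For $m=N-1,N$, let $f_a:\Delta_m*P\to X$ be an equicontinuous family, defined for almost all $a\in I^m$. Suppose that, for each $j$, the uniform distance between $f_a|_{Q_j}$ and $f_{a\setminus j}$ tends to zero along $\mathcal U_N$. Then the following hold.*

1. *For every selection $z(a)\in Z(f_a)$, there is $q\in Q_1$ with $d(z(a),f_a(q))\to0$ along $\mathcal U_N$. Moreover,*
$$\lim_{(a,b)\to\mathcal U_{2N}}d(z(a),z(b))=0. \tag{3.2}$$
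2. *If $\mathcal U_m=\mathcal U^m$ for all $m$, then every selection converges along $\mathcal U_N$.*
3. *Suppose that every selection converges to a point of a closed convex set $Y$. Then $Y\neq\emptyset$. If also $f_a|_P$ converges uniformly to $h:P\to Y$, then $h$ is zero on reduced homology.*

*Proof.* (1) Write $z(a)=f_a(q_j(a))$ with $q_j(a)\in Q_j$. Since $Q_j$ is compact, $q_j(a)$ has a limit $q_j$ along $\mathcal U_N$. Equicontinuity gives $d(z(a),f_a(q_j))\to0$, so we may take $q=q_1$. By the hypothesis on the faces,

$$\lim_{a\to\mathcal U_N}d\big(z(a),f_{a\setminus j}(q_j)\big)=0\qquad(1\le j\le N). \tag{3.3}$$

For $(a,b)\in I^{2N}$, put

$$c^j=(a_1,\dots,a_j,b_{j+1},\dots,b_N),\qquad 0\le j\le N.$$

By coherence, $(a,b)\mapsto c^j$ sends $\mathcal U_{2N}$ to $\mathcal U_N$. Since $c^{j-1}\setminus j=c^j\setminus j$, (3.3) gives $d(z(c^{j-1}),z(c^j))\to0$ along $\mathcal U_{2N}$. As $c^0=b$ and $c^N=a$, summing over $j$ proves (3.2).

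(2) Here (3.2) reads $\lim_a\lim_b d(z(a),z(b))=0$. Hence, for each $\varepsilon>0$, some ball of radius $\varepsilon$ contains $z(b)$ for almost all $b$. Completeness gives convergence.

(3) Selections exist by Lemma 3.1, so $Y\ne\emptyset$. Choose $z(a)$ farthest from $Y$ in the compact set $Z(f_a)$. For almost all $a$, the set $Z(f_a)$ then lies in $O=\{x:d(x,Y)<1\}$, and $f_a|_P$ is at uniform distance less than $1$ from $h$. For such $a$, the two maps are homotopic in $O$ along geodesics. Apply Lemma 3.1 and the retraction of $O$ onto $Y$. □

**Theorem 3.3.** *Let $\{C_i\}_{i\in I}$ be a downward directed family of nonempty closed convex subsets of $X$ with $\sup_i\operatorname{rad}C_i<\pi$. Then $Y=\bigcap_iC_i$ is nonempty and acyclic.*

*Proof.* Choose $r<\pi$ and $c_i\in C_i$ such that $C_i$ lies within distance $r$ of $c_i$. Let $\mathcal U$ be an ultrafilter on $I$ containing all the sets $\{j:C_j\subset C_i\}$. Let $h:P\to Y$ be continuous.

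For $\mathcal U^m$-almost all $a$, we have $C_{a_1}\supset\dots\supset C_{a_m}$. For these tuples,

$$f_a=c_{a_1}*(c_{a_2}*\cdots(c_{a_m}*h))$$

is defined and takes values in $C_{a_1}$. By Lemma 3.2(2), every selection converges. Its limit lies in each $C_i$, because $C_{a_1}\subset C_i$ for almost all $a$.

Lemma 3.2(3) with $P=\emptyset$ gives $Y\ne\emptyset$. For general $P$, it shows that $h$ is zero on reduced homology. Every homology class of $Y$ comes from a finite polyhedron, so $Y$ is acyclic. □

Next, we prove a spherical counterpart of Ishikawa's asymptotic regularity theorem [9].

**Lemma 3.4.** *Suppose that $\operatorname{diam}X<\pi$ and that $T:X\to X$ is nonexpansive. Let $x_1\in X$ and*

$$x_{k+1}=\tfrac12x_k\oplus\tfrac12Tx_k. \tag{3.4}$$

*Then $d(x_k,Tx_k)\to0$.*

*Proof.* Put $d_k=d(x_k,Tx_k)$. We have

$$d(x_{k+1},Tx_k)=d_k/2,\qquad d(Tx_k,Tx_{k+1})\le d_k/2.$$

Thus $d_k$ decreases to a limit $2b$, and Lemma 2.1 gives $d(Tx_k,x_{k+2})\to0$. Suppose that $b>0$. We show that $d(x_k,x_{k+j})\to jb$ for every $j$, which is absurd.

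The claim holds for $j=0,1$. Assume it for $j-1$ and $j$. Then $jb<\pi$, so $c=\min\{b,\pi-jb\}$ is positive. Let $w_k$ be the point of $[x_{k+j-1},Tx_{k+j-1}]$ at distance $c$ beyond the midpoint $x_{k+j}$. Applying (2.1) to $[x_{k+j-1},w_k]$ with $z=x_k$, we obtain

$$\sin(b+c)\cos(jb)\ge\sin c\,\cos((j-1)b)+\sin b\,\limsup_k\cos d(x_k,w_k).$$

The left side equals $\sin c\cos((j-1)b)+\sin b\cos(jb+c)$. Therefore

$$\liminf_kd(x_k,w_k)\ge jb+c.$$

Since $\operatorname{diam}X<\pi$, this forces $c=b$, and so $d(w_k,x_{k+j+1})\to0$. Together with the triangle inequality, this proves the claim for $j+1$. □

**Theorem 3.5.** *Let $X$ be a complete CAT(1) space with $\dim X\le n<\infty$ and $\operatorname{diam}X<\pi$.*

1. *Every nonexpansive mapping $T:X\to X$ has a fixed point. More precisely, for each sequence (3.4) there are $q\in\Delta_{n+1}$ and a sequence of index tuples $k_1<\dots<k_{n+1}$, with $k_1\to\infty$, along which $(x_{k_1}*\cdots*x_{k_{n+1}})(q)$ converges strongly to a fixed point.*
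2. *Every commuting family of nonexpansive self-mappings of $X$ has a common fixed point.*

*Proof.* (1) Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Take $P=\emptyset$ and $f_a=x_{a_1}*\cdots*x_{a_m}$. By Lemma 3.2, there is $q\in Q_1$ such that $f_a(q)$ converges along $\mathcal U^N$ to a point $y$.

By Lemma 3.4, the displacement of each vertex $x_{a_j}$ under $T$ tends to zero. Applying Lemma 2.1 to each of the $N-1$ successive geodesics gives

$$d(f_a(q),Tf_a(q))\to0.$$

Hence $Ty=y$. The point $f_a(q)$ involves only the $n+1$ vertices $x_{a_2},\dots,x_{a_N}$. For each $l\in\mathbb N$, almost all $a$ satisfy $l<a_1<\dots<a_N$ and $d(f_a(q),y)<1/l$. This gives the required tuples.

(2) The set $F(T)$ is closed, convex and invariant under the mappings that commute with $T$. So (1) and induction give a common fixed point for each finite subfamily. Theorem 3.3 then gives one for the whole family. □

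We now allow pairs of points at distance $\pi$.

**Theorem 3.6.** *Let $X$ be a complete finite-dimensional CAT(1) space with $\operatorname{rad}X<\pi$.*

1. *For every group $G$ of isometries of $X$, the points with relatively compact orbit form a nonempty closed convex acyclic set.*
2. *For every nonexpansive mapping $T:X\to X$, there is a nonempty closed convex acyclic set $Y\supset F(T)$ on which $T$ is a surjective isometry with relatively compact orbits. The set $Y$ is invariant under every nonexpansive mapping that commutes with $T$.*

*Proof.* Let $S=G$ in case (1). In case (2), let $S$ be the semigroup of formal powers $T^k$, $k\ge1$. Take $\mathcal U$ from Lemma 2.3. In case (2), $\mathcal U$ is free, because $S$ has no idempotent element. Put

$$Y=\{y\in X:\lim_{s\to\mathcal U}d(sy,y)=0\}.$$

This set is closed, and it is convex by Lemma 2.1.

*Step 1: construction of the simplices.* Choose $p\in X$ with $\sup_xd(p,x)<\pi$, and let $h:P\to Y$ be continuous. For $s=(s_1,\dots,s_m)\in S^m$, put $|s|=s_1\cdots s_m$ and

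$$g_s=s_1\circ\Big(p*\big(s_2\circ\big(p*\cdots(s_m\circ(p*h))\big)\big)\Big):\Delta_m*P\to X.$$

For each $m$, these maps are equicontinuous, since all elements of $S$ are nonexpansive.

The map $s\mapsto a=(s_1,s_1s_2,\dots,s_1\cdots s_m)$ is injective. Let $\mathcal U_m$ be the image of $\mathcal U^m$ under it, and put $f_a=g_s$. Deleting $a_j$ for $j<m$ replaces $s_j,s_{j+1}$ by their product, and deleting $a_m$ deletes $s_m$. So the $\mathcal U_m$ are coherent by Lemma 2.3(1).

For $j<N$, we have $f_a|_{Q_j}=f_{a\setminus j}$. The map $f_a|_{Q_N}$ is obtained from $f_{a\setminus N}$ by replacing $h$ with $s_N\circ h$, and $f_a|_P=|s|\circ h$. Both $s\mapsto s_N$ and $s\mapsto|s|$ send $\mathcal U^N$ to $\mathcal U$. Since $h(P)$ is a compact subset of $Y$, the maps $s_N\circ h$ and $|s|\circ h$ converge uniformly to $h$. Thus Lemma 3.2 applies.

*Step 2: every selection converges to a point of $Y$.* Given a selection, take $q$ from Lemma 3.2(1) and put $v(s)=g_s(q)$ for $s\in S^N$. It suffices to prove that $v$ converges along $\mathcal U^N$ to a point of $Y$.

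If $(a,b)$ corresponds to $(s,t)\in S^{2N}$, then $f_b=|s|\circ g_t$. Hence (3.2) gives

$$\lim_{s\to\mathcal U^N}\lim_{t\to\mathcal U^N}d\big(v(s),|s|v(t)\big)=0. \tag{3.5}$$

Fix $\varepsilon>0$. Let $A$ be the set of $s$ for which the inner limit is less than $\varepsilon$. For $s\in A$, put

$$A_s=\{t\in A:d(v(s),|s|v(t))<\varepsilon\}.$$

All these sets belong to $\mathcal U^N$. In case (1), $|s|$ is an isometry, so $v(A_s)$ has diameter at most $2\varepsilon$.

In case (2), let $s\in A$ and $t\in A_s$, and choose $w\in A_s\cap A_t$. Consecutive points in the list

$$|t|v(s),\qquad |t||s|v(w)=|s||t|v(w),\qquad |s|v(t),\qquad v(s)$$

are less than $\varepsilon$ apart. Therefore

$$d(|t|v(s),v(s))<3\varepsilon\qquad(s\in A,\ t\in A_s). \tag{3.6}$$

For $t,t'\in A_s$, choose $w\in A_t\cap A_{t'}$ such that $|w|$ is a higher power of $T$ than $|s|$. By (3.6),

$$d(v(t),v(t'))\le6\varepsilon+d(|w|v(t),|w|v(t'))\le6\varepsilon+d(|s|v(t),|s|v(t'))<8\varepsilon.$$

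In both cases, completeness shows that $v$ converges to a point $y$. Then (3.5) gives $\lim_sd(y,|s|y)=0$, so $y\in Y$. By Lemma 3.2(3), $Y$ is nonempty and acyclic.

*Step 3: the orbits.* In case (2), the definition of $Y$ shows that it contains $F(T)$ and has the stated invariance. For $x,y\in Y$,

$$d(x,y)=\lim_{s\to\mathcal U}d(sx,sy)\le d(Tx,Ty).$$

So $T$ preserves distances on $Y$, and $T(Y)$ is closed. Each $y\in Y$ is a limit of points $T^ky$ with $k\geq1$, so $T(Y)=Y$.

In either case, fix $y\in Y$ and apply Lemma 2.3(2) to $\{s:d(sy,y)<\varepsilon\}$. For every $s\in S$, some $e$ in a fixed finite set $E$ satisfies $d(esty,y)<\varepsilon$ for almost all $t$. Hence $d(esy,y)\le\varepsilon$, that is, $d(sy,e^{-1}y)\le\varepsilon$. Thus the orbit of $y$ is totally bounded. In case (2), the backward orbit is isometric to the forward one, so it is totally bounded too.

Finally, in case (1), let $y$ be any point with relatively compact orbit, and put $y'=\lim_{s\to\mathcal U}sy$. Lemma 2.3(1) gives $\lim_{s\to\mathcal U}sy'=y'$. Hence $d(y,y')=\lim_{s\to\mathcal U}d(sy,sy')=0$, and so $y\in Y$. □

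In a building, relatively compact orbits can be improved to fixed points. We first make Lemma 2.4 uniform.

**Lemma 3.7.** *For every spherical building $B$ there is $r<\pi$ such that each nonempty closed convex subset of $B$ which is not a building has radius at most $r$.*

*Proof.* Otherwise, there are closed convex sets $C_i\subset B$ with $\operatorname{rad}C_i<\pi$ and $\operatorname{rad}C_i\to\pi$. Their ultralimit $C$ along a free ultrafilter is a closed convex subset of an ultrapower of $B$, and $\operatorname{rad}C=\pi$. By Lemma 2.4, $C$ is a building, say of dimension $m$.

Choose an apartment $\mathbb S^m\subset C$, a point $e_0$ in it, and $\varepsilon\in(0,1)$ such that the closed $\varepsilon$-ball of $C$ about $e_0$ lies in $\mathbb S^m$. Regard $\mathbb S^m$ as the unit sphere of $\mathbb R^{m+1}$ with standard basis $e_0,\dots,e_m$. The map

$$\Phi(y)=(\cos d(y,e_0),\dots,\cos d(y,e_m))$$

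is the identity on $\mathbb S^m$. It omits the value $w=(\cos\varepsilon)e_0$ on $C$. Indeed, $\Phi(y)=w$ would give $d(y,e_0)=\varepsilon$, and hence $\|\Phi(y)\|=1$.

Represent each $e_j$ by points of the sets $C_i$, and define $\Phi_i:C_i\to\mathbb R^{m+1}$ by the same formula. For almost all $i$, the map $\Phi_i$ also omits $w$.

Triangulate $\mathbb S^m$ with mesh less than a small $\eta>0$. Order the vertices, and represent each vertex $u$ by points $u_i\in C_i$. For almost all $i$, the representatives of adjacent vertices are less than $2\eta$ apart, and $\|\Phi_i(u_i)-u\|<\eta$ for every vertex. Coning in the chosen order then defines a continuous map $\psi_i:\mathbb S^m\to C_i$. It sends each simplex containing $u$ into the convex ball of radius $2\eta$ about $u_i$. Therefore

$$\|\Phi_i(\psi_i(y))-y\|\le(2\sqrt{m+1}+2)\eta\qquad(y\in\mathbb S^m).$$

For small $\eta$, this is less than $1-\cos\varepsilon$. Then $\Phi_i\circ\psi_i$ is homotopic in $\mathbb R^{m+1}\setminus\{w\}$ to the inclusion of $\mathbb S^m$, which is not null-homotopic. This contradicts the contractibility of $C_i$. □

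**Theorem 3.8.** *Let $X$ be a nonempty closed convex subset of a spherical building. The following are equivalent.*

(A) *$X$ is not a spherical building.*

(B) *$X$ has the fixed point property.*

(C) *For every commuting family of nonexpansive self-mappings of $X$, the common fixed point set is nonempty and has radius less than $\pi$.*

*If these conditions hold, then every solvable group of isometries of $X$ fixes a point.*

*Proof.* Clearly (C) implies (B). If $X$ is a building, a nonexpansive retraction onto an apartment followed by the antipodal map has no fixed point. So (B) implies (A).

Assume (A), so that $\operatorname{rad}X<\pi$. Let $\mathcal T$ be a commuting family, and let $F$ be its common fixed point set, possibly empty. Consider the nonempty closed convex $\mathcal T$-invariant subsets of $X$ that contain $F$ and have radius less than $\pi$. By Lemma 3.7 and Theorem 3.3, the intersection of a chain of such sets is acyclic. It therefore has radius less than $\pi$ by Lemma 2.4. Zorn's lemma gives a minimal such set $M$. We show that $M=F$.

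Fix $T\in\mathcal T$ and apply Theorem 3.6(2) to $T|_M$. The resulting set $Y$ belongs to our collection, so $Y=M$. Thus $T$ is a surjective isometry of $M$ with relatively compact orbits. Let $\Gamma$ be the closure of the group it generates, in the topology of pointwise convergence on $M$. By Tychonoff's theorem, $\Gamma$ is a compact abelian group of isometries. Its elements fix $F$ and commute with $\mathcal T$.

For a subgroup $H\subset\Gamma$, the fixed point set $M^H$ is closed, convex and $\mathcal T$-invariant, and it contains $F$. By minimality,

$$M^H\ne\emptyset\ \text{ and }\ \operatorname{rad}M^H<\pi\quad\Longrightarrow\quad H=\{1\}. \tag{3.7}$$

Choose $c\in M$ with $r=\sup_{x\in M}d(c,x)<\pi$, and let $0<\eta<\min\{1,\pi-r\}$. By the Peter–Weyl theorem, the neighborhood $\{\gamma:d(\gamma c,c)<\eta\}$ contains a closed subgroup $H$ such that $\Gamma/H$ is a Lie group. The orbit $Hc$ has a unique circumcenter $c'\in M$ by [3, II.2.7]. This point is fixed by $H$ and satisfies $d(c,c')\le\eta$. Hence $\operatorname{rad}M^H\le r+\eta<\pi$. By (3.7), $\Gamma$ is a compact Lie group.

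If $\Gamma\neq\{1\}$, then it has a subgroup $H$ of prime order $\ell$. Since $M$ is contractible, Lemma 2.5 shows that $M^H$ is nonempty and has the mod $\ell$ Čech cohomology of a point. So $M^H$ cannot retract onto a sphere, and it is not a building. By Lemma 2.4, this contradicts (3.7). Hence $T$ is the identity on $M$. As $T$ was arbitrary, $M=F$, which proves (C).

Finally, let $G$ be a solvable group of isometries. By induction on the derived length, the fixed point set of $[G,G]$ is nonempty and has radius less than $\pi$. The group $G$ acts on this set by commuting isometries. Applying (C) there gives the same conclusion for $G$. □

**Example 3.9.** The hypotheses of Theorem 3.5 are sharp in three respects.

(1) *Diameter.* The antipodal map of $\mathbb S^n$ has no fixed point, and $\operatorname{diam}\mathbb S^n=\pi$.

(2) *Dimension.* The unit vectors of $\ell^2$ with nonnegative coordinates form a complete CAT(1) space of diameter $\pi/2$; see [1, 7]. The right shift is nonexpansive and has no fixed point there.

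(3) *Lipschitz constant.* Let $X$ be the closed unit ball about the vertex of the Euclidean cone over $[0,\infty)$, with polar coordinates $(\rho,\varphi)$. It is a complete CAT(0) space, and hence CAT(1), of dimension $2$ and diameter $2$. Put

$$e(\varphi)=(1,\varphi),\qquad u=\min\{1,\max\{0,3\rho-1\}\},\qquad\theta=\max\{-1,6\rho-5\},$$

$$f(\rho,\varphi)=(1-u)\,e(0)\oplus u\,e(\max\{0,\varphi+\theta\}).$$

The map $f$ is constant for $\rho\le1/3$, and $\varphi$ has a uniform local Lipschitz bound for $\rho\geq1/3$. So $f$ is Lipschitz, say with constant $L$.

If $0<\rho<2/3$ and $\varphi>1$, then $f(\rho,\varphi)$ lies in the sector over $[0,\varphi-1]$, so $(\rho,\varphi)$ is not fixed. In all other cases, the image has radial coordinate $1$, and $f(1,\varphi)=(1,\varphi+1)$. Thus $f$ has no fixed point. For $0<\lambda<1$, the map $x\mapsto(1-\lambda)x\oplus\lambda f(x)$ has no fixed point either. Its Lipschitz constant is at most $1-\lambda+\lambda L$, which is arbitrarily close to $1$.

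## 4. Some Applications

We return to problem (1.1) under the following assumptions:

($A_1$) $\kappa>0$, and $X$ is a complete CAT($\kappa$) space with $\dim X\le n<\infty$ and $\operatorname{diam}X<\pi/\sqrt\kappa$;

($A_2$) $\mathcal T$ is a family of nonexpansive self-mappings of $X$;

($A_3$) $g:X\to(-\infty,\infty]$ is proper and lower semicontinuous, and its sublevel sets are convex.

Put $\Omega=\operatorname{argmin}_Xg\cap\bigcap_{T\in\mathcal T}F(T)$. Section 3 applies to the CAT(1) space $(X,\sqrt\kappa\,d)$.

**Corollary 4.1.** *Assume $(A_1)$–$(A_3)$, and let $\mathcal T$ be commuting. Then its common fixed point set is nonempty, and $g$ attains its infimum on that set. If also $g(Tx)\le g(x)$ for all $x\in X$ and $T\in\mathcal T$, then $\Omega\ne\emptyset$.*

*Proof.* Theorem 3.3, applied to sublevel sets, shows that $g$ attains its infimum on every nonempty closed convex set. The first assertion now follows from Theorem 3.5. For the second, apply Theorem 3.5 to the invariant closed convex set $\operatorname{argmin}_Xg$. □

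**Corollary 4.2.** *Assume $(A_1)$–$(A_3)$. Then $\Omega\ne\emptyset$ if and only if any $n+1$ or fewer of the sets $\operatorname{argmin}_Xg$ and $F(T)$, $T\in\mathcal T$, have a common point.*

*Proof.* Necessity is clear. Let $C_1,\dots,C_N$ be among these sets, with $N\ge n+2$, and suppose that any $N-1$ of them meet. Choose $x_j\in\bigcap_{i\ne j}C_i$ and put $f=x_1*\cdots*x_N$. Then $f(Q_j)\subset C_j$, so all $N$ sets meet by Lemma 3.1. By induction, every finite subfamily has a common point. Theorem 3.3 completes the proof. □

Our last application concerns groups that need not be solvable.

**Corollary 4.3.** *Let $G$ be a group of type-preserving automorphisms of a spherical building. Let $C$ be a nonempty closed convex $G$-invariant subset that is not a building. Then a subgroup of finite index in $G$ fixes a point of $C$.*

*Proof.* By Lemma 2.4 and Theorem 3.6(1), some orbit in $C$ is relatively compact. Any two of its points have the same type and lie in a common apartment. Since the Weyl group is finite, their distance takes only finitely many values. The orbit is therefore finite, and a point stabilizer has finite index. □

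## 5. Conclusion

In complete CAT(1) spaces of finite dimension, the fixed point property holds for all diameters below the optimal bound $\pi$, without compactness. For closed convex subsets of spherical buildings, the only obstruction is that the subset is itself a building.

Two questions are not settled here. For a general complete finite-dimensional CAT(1) space of radius less than $\pi$, we obtain a relatively compact orbit, but we do not know whether a nonexpansive mapping must have a fixed point. For non-solvable groups, we do not know whether the passage to finite index in Corollary 4.3 can be avoided.
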